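# Valleys and the arrest of simulated annealing in the binary perceptron problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-flip simulated annealing on the number of misclassified patterns of a binary perceptron. The perceptron has an odd number $N$ of weights and $\alpha N$ random $\pm1$ patterns, with any fixed $\alpha>0$, and the search starts at random. We prove that if the temperature stays bounded, then with high probability the search accepts only $(\kappa+o(1))\ln^2N$ flips in $\exp(N^{1/4-\epsilon})$ steps, where $\kappa=\Gamma(1/4)^2/(2\Gamma(3/4)^2)\simeq4.377$. The constant depends neither on $\alpha$ nor on the schedule, which may be adaptive. The energy falls by an explicit constant times $N^{1/4}\ln^{3/2}N$, so the error rate remains $1/2-o(1)$. The same error rate is proved over the same times for every constant temperature, however it scales with $N$. It is also proved for every preset cooling schedule of at most $N^\theta$ sweeps with $\theta<1/22$.

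## 1. Introduction

A perceptron with $N$ binary weights can store random patterns up to a constraint density $\alpha_s\simeq0.833$ [1], but local search performs poorly on it. Simulations and dynamical mean field theory found many local minima and a strong slowing down of simulated annealing [2, 3, 4]. Huang, Wong and Kabashima [5] computed the distance landscape of the solutions. They inferred that solutions are isolated and surrounded by *valleys*, that is, local minima of positive energy (see also [6]). They proposed that these metastable states obstruct local search and left their study open. On the basis of simulations, Baldassi and Zecchina [7] later expected annealing to remain at its initial energy density for exponentially long times.

The static part of this picture now has proofs. Typical solutions are isolated in the symmetric perceptron [8, 9] and in the present model [10], and stable or online algorithms cannot reliably find isolated solutions [11, 12]. These results do not bound the energy reached by annealing. Indeed, other efficient algorithms find solutions at small $\alpha$ in spite of isolation [13, 14]. Lower bounds for annealing are known for other optimization problems [15], but we know of no published one for this model from a random start.

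In this paper we determine where the search stops. At bounded temperature it falls into a valley after $(\kappa+o(1))\ln^2N$ flips, at every $\alpha>0$, and stays there for a stretched exponential time (Theorem 1). It therefore does no better than guessing, even at densities where the problem is easy. The failure extends to all constant temperatures (Corollary 1) and to all preset cooling schedules of at most $N^\theta$ sweeps, $\theta<1/22$ (Theorem 2).

The responsible patterns are the $O(\sqrt N)$ nearly tight ones, which also cause isolation [10]. Our new ingredient is their dynamics. Downhill flips pile patterns up just on the correct side of the decision boundary, and this pile obeys a fractional differential equation that can be solved.

Section 2 defines the model and counts its local minima on average. Section 3 solves the descent at low temperature, and Section 4 treats high temperatures and cooling. Section 5 discusses the results and their limits.

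## 2. Problem definition

Let $N$ be odd and $P=\lfloor\alpha N\rfloor$, with $\alpha>0$ fixed. The entries $\xi_i^\mu$ are independent fair signs, and all desired outputs are gauged to $+1$. For $\boldsymbol J\in\{\pm1\}^N$, the stabilities and the energy are

$$z^\mu(\boldsymbol J)=\frac12\sum_iJ_i\xi_i^\mu\in\mathbb Z+\tfrac12,\qquad E(\boldsymbol J)=\#\{\mu:z^\mu(\boldsymbol J)<0\}.$$

Let $\Delta_i(\boldsymbol J)$ be the change of energy when $J_i$ is flipped. Simulated annealing starts from a uniform $\boldsymbol J(0)$, independent of the patterns. At step $t=0,\dots,T-1$ it proposes a uniform index $i$. It flips $J_i$ surely if $\Delta_i\le0$, and with probability $e^{-\beta_t\Delta_i}$ otherwise, where $\beta_t\in[0,\infty]$. A sweep is $N$ steps.

"With high probability" refers to both the patterns and the dynamics, as $N\to\infty$. We write $\ell=\ln N$. Positive constants $c,C$ may depend on $\alpha$.

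Call a pattern *marginal* if $|z^\mu|=1/2$, and let $B(\boldsymbol J)$ be the set of marginal patterns. Flipping $J_i$ adds $e_i^\mu=-J_i\xi_i^\mu$ to $z^\mu$. Only marginal patterns can change sign, and checking the four cases gives

$$\Delta_i=G-F_i,\qquad G=\sum_{\mu\in B}z^\mu,\qquad F_i=\frac12\sum_{\mu\in B}e_i^\mu. \tag{1}$$

We call $G$ the *imbalance*. Equation (1) already gives the mean number of local minima.

**Proposition 1.** *Break ties in energy by an independent uniform ordering of the configurations. For every odd $N$ and every $P$, the expected number of local minima is exactly $2^N/(N+1)$.*

*Proof.* Fix $\boldsymbol J$ and condition on $B$. For $\mu\in B$ put $e_0^\mu=2z^\mu$. The vectors $(e_0^\mu,\dots,e_N^\mu)$ are independent and uniform among sign vectors of sum zero. Hence $F_0=G,F_1,\dots,F_N$ are exchangeable. By (1), $\boldsymbol J$ is a local minimum exactly when $F_0$ is the largest after ties are broken. This has probability $1/(N+1)$. ∎

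The relevant scales are

$$\nu=P\Pr(z^\mu=\tfrac12)\sim\alpha\sqrt{2N/\pi},\qquad s=\sqrt{\nu/2}\sim\left(\frac{\alpha^2N}{2\pi}\right)^{1/4}.$$

Typically $|B|\simeq2\nu$, and $F_i$ has standard deviation $s$. Let $H$ be the upper tail of the standard Gaussian distribution. For $y\ge0$,

$$H(x+y)\le e^{-xy}H(x),\qquad H(x-y)=H(x)\big[1+O(y(1+x_+))\big], \tag{2}$$

where the second estimate requires $y(1+x_+)\le1$.

**Lemma 1.** *Let $X$ be half the sum of $n\in[\nu,3\nu]$ independent signs, each of mean $O(N^{-0.9})$. Uniformly in $x$,*

$$\Pr(X\ge x)=H(2x/\sqrt n)\big[1+O(N^{-1/5})\big]+O(N^{-3}).$$

*If $n=2\nu+O(N^{0.3})$, this equals $H(x/s)[1+O(N^{-1/6})]+O(N^{-3})$. The same estimates hold for $\Pr(X>x)$.*

*Proof.* Put $y=2x/\sqrt n$. For fair signs and $|y|\le3\sqrt\ell$, Cramér's theorem [18] gives $H(y)$ with relative error $O((1+|y|^3)/\sqrt n)$. Outside this range, both sides are within $O(N^{-4})$ of $0$ or of $1$. Biased signs can be coupled to fair ones so that ten or more differ with probability $O(N^{-4})$. The remaining claims follow from (2). ∎

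## 3. Descent from a reference configuration

In this section the schedule need not be monotone. It may also depend on the patterns and on the past of the search.

**Theorem 1.** *Suppose that $T\ge N$ and $\beta_t\ge N^{-1/4}\ell^3\ln T$ for all $t<T$. With high probability, the number of flips accepted in $T$ steps is*

$$(\kappa+o(1))\ln^2N,\qquad \kappa=\frac{\Gamma(1/4)^2}{2\,\Gamma(3/4)^2}.$$

*These flips involve distinct weights, occur during the first sweep, and never raise the energy. They end at a strict local minimum, and*

$$E(\boldsymbol J(0))-E(\boldsymbol J(T))=\left(\frac{2\sqrt2}{3}\kappa+o(1)\right)\left(\frac{\alpha^2N}{2\pi}\right)^{1/4}\ln^{3/2}N.$$

At bounded temperature the theorem applies up to $T=\exp(N^{1/4}/\ell^4)$.

The idea is as follows. When $g=G/s$ is large, a downhill flip gains about $s/g$ patterns. These patterns then diffuse away from the boundary, so after $t$ flips

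$$g(t)\approx\int_0^t\frac{du}{g(u)\sqrt{2\pi(t-u)}}.$$

This equation is solved by $g=\gamma t^{1/4}$, where

$$\gamma^2=\frac1{\sqrt{2\pi}}\int_0^1\frac{du}{u^{1/4}\sqrt{1-u}}=\frac{\Gamma(3/4)}{\sqrt2\,\Gamma(5/4)}. \tag{3}$$

Downhill flips run out when $NH(g)\approx1$, that is, at $t\approx4\ell^2/\gamma^4=\kappa\ell^2$. We first prove this for a reduced dynamics and then transfer it to the true one.

### 3.1. Reduced dynamics of the stabilities

Set

$$L=\lceil5\ell^2\rceil,\qquad \rho=\ln\ell,\qquad \eta=\ell^{-1/4},\qquad w=2N^{1/4}\ell^{-3}.$$

Define $a\sim\sqrt{2\ell}$ by $NH(a)=\ell^{20}$. In the reduced dynamics, time counts accepted flips.

Let the $z^\mu(0)$ be independent half-sums of $N$ fair signs, and put $z^\mu(t+1)=z^\mu(t)+e^\mu(t)$ for $t<L$. Under the measure $Q_0$, the increments $e^\mu(t)$ are independent fair signs, independent of $z(0)$. Define $B_t,G_t,F_t$ as in (1), and put

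$$D_t=F_t-G_t,\qquad g_t=G_t/s,\qquad d_t=D_t/s,\qquad p_t=Q_0(D_t\ge0\mid\text{past}).$$

Let $\tau$ be the first time at which $p_t\le\ell^{20}/N$, capped at $L$. The reduced dynamics $Q$ conditions each step $t<\tau$ on $D_t\ge0$:

$$\frac{dQ}{dQ_0}=\prod_{t<\tau}\frac{\mathbf 1\{D_t\ge0\}}{p_t}\le N^L. \tag{4}$$

Under $Q$, given the past, the increments of nonmarginal patterns are still independent fair signs. Those of marginal patterns are uniformly arranged given their sum. Only patterns in $\mathcal N=\{\mu:|z^\mu(0)|\le L+1\}$ can ever become marginal.

**Proposition 2.** *With $Q$-probability $1-o(1)$:*

(a) *$\tau=(\kappa+o(1))\ell^2$ and $\sum_{t<\tau}d_t=(2\sqrt2\kappa/3+o(1))\ell^{3/2}$;*

(b) *$|B_t|=2\nu+O(N^{0.3})$ for $t\le\tau$, and $|\mathcal N|=O(L\nu)$;*

(c) *$g_\tau>a+2\eta$;*

(d) *$G_\tau+\frac12\sum_{\mu\in B_\tau}e^\mu(u)>w$ for every $u<\tau$.*

Part (c) will show that no new weight can be flipped at the end. Part (d) will show that no earlier flip can be undone.

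We begin with (b). Let $n_z(t)=\#\{\mu:z^\mu(t)=z\}$. Let $\mathcal R$ be the event that, for all $t\le L$, $u<t$ and $|z|\le4L$,

$$|n_z(t)-\nu|\le N^{0.3},\qquad \Big|\sum_{\mu:z^\mu(t)=z}e^\mu(u)\Big|\le N^{0.3}. \tag{5}$$

Under $Q_0$, given any values of the increments, the event $z^\mu(t)=z$ has probability $(\nu/P)(1+O(L^2/N))$. Bernstein's inequality gives $Q_0(\mathcal R^c)\le e^{-cN^{0.1}}$. By (4), the same bound holds for $Q$ with a smaller $c$. This proves (b).

Below, martingales are stopped at $\tau$, or earlier if one of the adapted bounds in use fails. Each concentration estimate fails with probability $O(e^{-c\rho^2})$. We may therefore take union bounds over any fixed power of $L$ events.

### 3.2. Growth of the imbalance

Let $S_j$ be a simple random walk, and put

$$k_j=\Pr(S_j\in\{0,1\})=\max_x\Pr(S_j=x).$$

Thus $k_0,k_1,\dots=1,\frac12,\frac12,\frac38,\frac38,\dots$. Write $\nabla f(z)=[f(z+1)-f(z-1)]/2$. Parseval's identity gives

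$$\sum_{j\ge0}\sum_x\big[\Pr(S_j=x+1)-\Pr(S_j=x-1)\big]^2=\sum_{j\ge0}\int_0^{2\pi}\frac{d\phi}{2\pi}\,4\sin^2\phi\cos^{2j}\phi=4. \tag{6}$$

For an odd function $f$ on $\mathbb Z+\frac12$, define $Af(z)=[f(z+1)+f(z-1)]/2$ when $|z|>\frac12$, and $Af(\pm\frac12)=f(\pm\frac32)$. Since $D_u$ is the net number of patterns crossing the boundary upward, we have the exact identity

$$\sum_\mu f(z^\mu(u+1))=\sum_\mu Af(z^\mu(u))+\big[f(\tfrac12)+f(\tfrac32)\big]D_u+\sum_{\mu\notin B_u}\nabla f(z^\mu(u))\,e^\mu(u). \tag{7}$$

Fix an integer $0\le m\le L+1$. Take $f_0=\mathbf 1_{m+1/2}-\mathbf 1_{-m-1/2}$ and $f_j=A^jf_0$. Then $f_j(x+\frac12)=\Pr(|x+S_j|=m)$ for integers $x\ge0$. Sum (7) over $u<t$ with $f=f_{t-1-u}$.

The last terms in (7) form a martingale of fair signs. By (5) and (6), its squared coefficients sum to $O(s^2)$. The initial term $\sum_\mu f_t(z^\mu(0))$ is a sum of independent bounded symmetric variables, of total variance $O(s^2)$. Both contributions are therefore $O(\rho s)$. With high probability, for all such $m$ and all $t\le\tau$,

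$$n_{m+1/2}(t)-n_{-m-1/2}(t)=\sum_{u<t}\big[\Pr(|S_{t-1-u}|=m)+\Pr(|S_{t-u}|=m)\big]D_u+O(\rho s).$$

The bracket equals $k_{t-1-u}$ for $m=0$. By parity, it is at most $2k_{t-1-u}$ for every $m$. Since $D_u\ge0$, we obtain

$$g_t=\frac12\sum_{u<t}k_{t-1-u}d_u+O(\rho)\ge-C\rho \tag{8}$$

and

$$n_z(t)-n_{-z}(t)\le4G_t+O(\rho s)\qquad(0<z\le L+1). \tag{9}$$

For $t<\tau$ and $y\ge0$, Lemma 1 gives

$$Q(d_t\ge y\mid\text{past})=\frac{H(g_t+y)}{H(g_t)}+O(N^{-1/6}). \tag{10}$$

The ratio decreases in $g_t$, because $H$ is log-concave. By (8), with high probability all these $d_t$ are at most $2C\rho$. The conditional mean of $\min(d_t,2C\rho)$ is $\psi(g_t)+O(\ell^{-10})$, where

$$\psi(g)=\int_0^\infty\frac{H(g+y)}{H(g)}\,dy=\frac{e^{-g^2/2}}{\sqrt{2\pi}H(g)}-g.$$

The function $\psi$ is positive and decreasing. It satisfies $\psi(g)\le1/g$ and $\psi(-g)\le1+g$ for $g>0$, and $g\psi(g)\to1$ as $g\to\infty$.

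Since $\sum_{j\le L}k_j^2=O(\rho)$, Azuma's inequality lets us replace $d_u$ by $\psi(g_u)$ in (8), with error $O(\rho^3)$. Put $b_j=4^{-j}\binom{2j}{j}$. Stirling's formula gives $k_j=\sqrt2\,b_j+O((j+1)^{-3/2})$. Hence

$$g_t=\frac1{\sqrt2}\sum_{u<t}b_{t-1-u}\psi(g_u)+O(\rho^3),\qquad t\le\tau. \tag{11}$$

Lemma 3 in Appendix A solves this recursion. For every $\epsilon>0$,

$$|g_t-\gamma t^{1/4}|\le\epsilon t^{1/4}+C_\epsilon\rho^3,\qquad t\le\tau. \tag{12}$$

On $\mathcal R$, Lemma 1 shows that $g_t<a+\eta$ for $t<\tau$, and that $g_\tau>a-\eta$ if $\tau<L$. Because $\kappa<5$, equation (12) excludes $\tau=L$ and gives $\tau\sim a^4/\gamma^4\sim\kappa\ell^2$.

Azuma's inequality also gives $\sum_{t<\tau}d_t=\sum_{t<\tau}\psi(g_t)+O(\ell\rho^2)$. The terms with $t<\ell$ contribute $O(\ell\rho)$. For the others, (12) gives $\psi(g_t)\sim1/(\gamma t^{1/4})$ uniformly. The sum is thus asymptotic to $4\tau^{3/4}/(3\gamma)\sim4\tau/(3a)$, which proves (a).

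### 3.3. Stability of the final configuration

*Proof of (c).* Condition on the past at time $t$, and on all increments at time $t$ except those of patterns with $|z^\mu(t)|=3/2$. Then $G_{t+1}$ is a constant plus $X/2$, where $X$ is half the sum of $2\nu+O(N^{0.3})$ fair signs.

By Lemma 1, the conditional probabilities of $g_{t+1}>a+2\eta$ and $g_{t+1}>a-\eta$ are approximated by $H(x)$ and $H(x-6\eta)$, for some $x$. If $x\le\rho$, we apply (2). If $x>\rho$, both probabilities are $o(1/L)$. Therefore

$$Q(\tau>t,\ a-\eta<g_{t+1}\le a+2\eta)\le C\eta\rho\;Q(\tau>t,\ g_{t+1}>a+2\eta)+o(1/L).$$

On $\mathcal R$ the event on the right implies $\tau=t+1$, so these events are disjoint. Summing over $t$ gives $Q(g_\tau\le a+2\eta)=o(1)$.

*Proof of (d).* For $u=\tau-1$, the quantity in (d) is the cost of undoing the last step, namely $D_{\tau-1}$. By (2) and (10), each step has $D_t\le w$ with conditional probability $O(\ell^{-5/2})$. A union bound over $L$ steps settles this case.

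Now let $t\le\tau$ and $j=t-u\ge2$. Define

$$\chi_m(z)=\Pr(|z+S_m|=\tfrac12),\qquad M_v=\sum_\mu e^\mu(u)\,\chi_{t-v}(z^\mu(v))\quad(u<v\le t).$$

Thus $M_t=\sum_{\mu\in B_t}e^\mu(u)$. The function $\chi_m$ is even and nonincreasing on $z>0$, and $\chi_m(\frac12)=k_m$. We have

$$M_{v+1}-M_v=\sum_\mu e^\mu(u)\,\nabla\chi_{t-v-1}(z^\mu(v))\,e^\mu(v).$$

By (5) and (6), the nonmarginal terms contribute $O(\rho s)$ in total. The marginal terms at time $v$ equal

$$(k_{t-v}-k_{t-v-1})\sum_{\mu\in B_v}e^\mu(u)\,\mathrm{sgn}(z^\mu(v))\,e^\mu(v).$$

Given the past and $F_v$, the last sum has mean $O(|F_v|N^{-1/5})$ by (5). This is $o(s)$, since $F_v=s(g_v+d_v)=O(s\sqrt\ell)$. The sum deviates from its mean by $O(\rho s)$, by Hoeffding's inequality for sampling without replacement [19]. As $\sum_m|k_{m+1}-k_m|=1$, we conclude that $M_t=M_{u+1}+O(\rho s)$.

Next,

$$M_{u+1}=\sum_\mu e^\mu(u)\chi_j(z^\mu(u))+\sum_{z>0}\nabla\chi_{j-1}(z)\,[n_z(u)-n_{-z}(u)].$$

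In the first sum, marginal patterns contribute $2k_jF_u\ge2k_jG_u$. The other patterns carry fair signs and contribute $O(\rho s)$. In the second sum, the coefficients are nonpositive and add up to $-k_{j-1}$. Using (9),

$$G_t+\tfrac12M_t\ge G_t-(2k_{j-1}-k_j)G_u-O(\rho s).$$

For $j\ge2$ we have $0\le2k_{j-1}-k_j\le3/4$. At $t=\tau$ we also have $G_u<G_\tau$ by (c). The right side is then at least $G_\tau/4-O(\rho s)>w$. This completes the proof of Proposition 2. ∎

### 3.4. Dynamics on single instances

We now prove Theorem 1. Consider the *threshold walk*, which uses the same proposals as the annealing and accepts exactly those with $\Delta_i\le w$. We show that this walk satisfies the conclusions of the theorem and ends where every $\Delta_i$ exceeds $w$.

This suffices. All the moves of the walk then have $\Delta_i\le0$, so the annealing follows it unless a move with $\Delta_i>w$ is accepted. That has probability at most $Te^{-2\ln T}\le1/N$.

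A *record* $\omega$ consists of $z(0)$ and the increments $e^\mu(u)$ for $\mu\in\mathcal N$ and $u<\tau$. It determines $\tau$, the numbers $p_u$, and whether (a)–(d) hold. Call it *good* if $Q(\omega)>0$ and (a)–(d) hold. By (4), a good record has

$$Q(\omega)=\Pr(z(0))\,2^{-\tau|\mathcal N|}\prod_{u<\tau}p_u^{-1}. \tag{13}$$

Fix $\boldsymbol J(0)$, a good record, and distinct indices $i_0,\dots,i_{\tau-1}$. Put $e_i^\mu=-J_i(0)\xi_i^\mu$. Let $\mathcal C$ be the event that the true initial stabilities equal $z(0)$, and that $e^\mu_{i_u}=e^\mu(u)$ for all $\mu\in\mathcal N$ and $u<\tau$.

Given $z(0)$, the rows $(e_i^\mu)_i$ are independent and uniformly arranged. Those in $\mathcal N$ have sum $O(L)$. Hence

$$\Pr(\mathcal C)=\Pr(z(0))\big[2^{-\tau}(1+O(L^2/N))\big]^{|\mathcal N|}=(1+o(1))\Pr(z(0))\,2^{-\tau|\mathcal N|}. \tag{14}$$

Condition on $\mathcal C$. The unused entries of each row in $\mathcal N$ are still uniformly arranged, with mean $O(L/N)$. Independent uniformly permuted vectors are negatively associated: increasing functions of disjoint sets of entries have nonpositive covariance [20].

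Let $U_u$ be the number of indices with $\Delta_i\le w$ after flipping $i_0,\dots,i_{u-1}$. For an unused index $i$, this condition reads

$$\tfrac12\sum_{\mu\in B_u}e_i^\mu\ge G_u-w,$$

which is increasing in column $i$. For $u<\tau$, Lemma 1 and (2) show that the number of such unused indices has mean $Np_u(1+O(\ell^{-5/2}))$. Its variance is at most its mean. Moreover $Np_u\ge\ell^{20}$, and there are at most $L$ other indices. Chebyshev's inequality gives, with conditional probability $1-o(1)$,

$$U_u=Np_u\big(1+O(\ell^{-5/2})\big)\quad\text{for all }u<\tau. \tag{15}$$

At $u=\tau$, part (c) bounds the expected number of such unused indices by $2NH(a+\eta)+o(1)=o(1)$. Part (d) excludes the used indices. Thus $U_\tau=0$ with conditional probability $1-o(1)$. All these estimates are uniform over good records.

Given patterns with these properties, the threshold walk flips exactly $i_0,\dots,i_{\tau-1}$, in this order, with probability

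$$\prod_{u<\tau}U_u^{-1}=(1+o(1))\,N^{-\tau}\prod_{u<\tau}p_u^{-1}. \tag{16}$$

Given that it does so, its mean duration is $\sum_{u<\tau}N/U_u=o(N)$.

The events just described are disjoint for different records or index sequences, and there are $(1-o(1))N^\tau$ index sequences. By (13), (14) and (16), their total probability is at least

$$(1-o(1))\sum_{\omega\text{ good}}Q(\omega)=1-o(1).$$

Part (a) now gives the number of flips and the decrease of energy. ∎

## 4. Cooling from high temperature

In this section the schedule is deterministic and nondecreasing in $\beta_t$. It may depend on $N$ and may start at $\beta_0=0$.

### 4.1. The high temperature phase

Let $\Pr_0$ be the law of the patterns together with an independent uniform configuration. Under $\Pr_0$, the energy is binomial with parameters $P$ and $1/2$. The next lemma says that hot dynamics is unlikely to reach any event that is sufficiently rare under $\Pr_0$.

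**Lemma 2.** *Suppose that $\beta_u\le\beta_*$ for all $u<t$, and let $K\ge16\beta_*^2P$. If $\Pr_0(\mathcal A)\le e^{-K}$, then $\Pr((\xi,\boldsymbol J(t))\in\mathcal A)\le2e^{-K/3}$.*

*Proof.* Fix the patterns, and let $f_u$ be the density of $\boldsymbol J(u)$ with respect to the uniform measure. Put

$$E_*=\tfrac12P+\tfrac12\sqrt{KP},\qquad h_u=e^{\beta_u(E_*-E)},\qquad h_{-1}=f_0=1.$$

Step $u$ leaves $h_u$ invariant. Summing over configurations,

$$\sum(f_{u+1}-h_u)_+\le\sum(f_u-h_u)_+\le\sum(f_u-h_{u-1})_++\sum(h_{u-1}-h_u)_+.$$

The last summand vanishes where $E\le E_*$. Elsewhere its sum over $u$ telescopes to at most $1$. Hence $\sum(f_t-h_{t-1})_+\le\#\{E>E_*\}$.

Average over the patterns, and apply the Hoeffding and Cauchy–Schwarz inequalities. The probability in question is at most

$$\Pr\nolimits_0(E>E_*)+\mathbb E_0[h_{t-1}\mathbf 1_{\mathcal A}]\le e^{-K/2}+e^{\beta_*\sqrt{KP}/2+\beta_*^2P/4}\,e^{-K/2}\le2e^{-K/3}.\qquad∎$$

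**Corollary 1.** *For every constant schedule $\beta_t=\beta(N)\in[0,\infty]$ and every $T\ge N$, with high probability*

$$\min_{t\le T}E(\boldsymbol J(t))\ge\tfrac12P-3\alpha N^{3/4}\ell^3\ln T.$$

*In particular, the error rate stays at least $1/2-o(1)$ whenever $\ln T=o(N^{1/4}/\ell^3)$.*

*Proof.* Put $\beta_*=N^{-1/4}\ell^3\ln T$. If $\beta\ge\beta_*$, use Theorem 1 and the concentration of $E(\boldsymbol J(0))$. Otherwise, apply Lemma 2 with $K=16\beta_*^2P$ to the event $E\le P/2-\sqrt{KP/2}$, and sum over $t\le T$. ∎

### 4.2. Arbitrary cooling schedules

A schedule that passes from hot to cold enters the cold phase at a configuration correlated with the patterns. Theorem 1 does not apply to it. We use instead a coarser argument, based on properties likely enough for Lemma 2.

**Theorem 2.** *Fix $0\le\theta<1/22$ and $\epsilon_0>0$. For every deterministic nondecreasing schedule with $T\le N^{1+\theta}$, with high probability*

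$$\min_{t\le T}E(\boldsymbol J(t))\ge\tfrac12P-N^{3/4+3\theta/2+\epsilon_0}.$$

*Proof.* Choose $0<\epsilon<\epsilon_0/3$ with $11\theta/2+6\epsilon<1/4$, and put

$$\beta_*=N^{-1/4+\theta+\epsilon},\quad w_*=\frac{\ell^2}{\beta_*},\quad K=N^{1/2+2\theta+3\epsilon},\quad R=\lceil N^{1/2+3\theta+4\epsilon}\rceil,\quad j=\Big\lceil\frac{R^2\ell^4}{N}\Big\rceil.$$

We show that the cold phase stays within Hamming distance $R$ of its starting point.

*Properties of the landscape.* Call $\boldsymbol J$ *regular* if $\nu\le|B(\boldsymbol J)|\le3\nu$. A *geodesic* is a path that flips distinct weights. With $\Pr_0$-probability at least $1-e^{-K}$, a configuration $\boldsymbol x$ and its ball of radius $R$ have the following properties.

1. Every $\boldsymbol J$ in the ball has $|E(\boldsymbol J)-P/2|\le2\sqrt{PR\ell}$.
2. For every set $B$ of $n\in[\nu,3\nu]$ patterns and every interval $I$, the number of indices $i$ with $-\frac12\sum_{\mu\in B}x_i\xi_i^\mu\in I$ lies between $Nq/2-2K$ and $2Nq+2K$. Here $q=\Pr(X_n\in I)$, and $X_n$ is half the sum of $n$ fair signs.
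3. Every geodesic in the ball contains fewer than $2j$ irregular configurations.

Property 1 follows from Hoeffding's inequality, since the ball has at most $e^{2R\ell}$ points. In property 2 each count is binomial, and Chernoff's bound gives failure probability at most $2e^{-2K}$. There are only $e^{O(\sqrt N\ell)}$ distinct counts.

For property 3, fix a geodesic in the ball, which has length at most $2R$, and fix $j$ configurations on it. Let $Y_\mu$ be the number of these at which pattern $\mu$ is marginal. Then $\sum_\mu\mathbb EY_\mu=2\nu j$.

Being marginal at positions $u_1<\dots<u_k$ has probability at most

$$CN^{-1/2}\prod_{m<k}C(u_{m+1}-u_m)^{-1/2}.$$

Indeed, the increments between these positions are independent and must lie in $\{0,\pm1\}$. The unflipped coordinates, of which there are at least $N/2$, supply the first factor. Summing over positions gives

$$\mathbb EY_\mu^k\le k!\,CN^{-1/2}j\,(C\sqrt j)^{k-1}.$$

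By Bernstein's inequality, $|\sum_\mu Y_\mu-2\nu j|\ge\nu j$ has probability at most $2e^{-c\nu\sqrt j}\le e^{-c'R\ell^2}$. There are $e^{O(R\ell)}$ choices of the geodesic and the subset. Among any $2j$ irregular configurations, $j$ deviate in the same direction, so property 3 follows.

Let $t_*$ be the first time with $\beta_t>\beta_*$, or $T$ if there is none. By Lemma 2, with high probability properties 1–3 hold at $\boldsymbol J(t)$ for every $t\le t_*$. Fix such patterns and put $\boldsymbol x=\boldsymbol J(t_*)$.

From time $t_*$ on, reject all moves that leave the ball around $\boldsymbol x$. This preserves detailed balance and changes nothing until distance $R$ is reached. Reaching that distance takes at least $R$ outward moves. By property 1 and Markov's inequality, it suffices to show that the expected number of outward moves is $o(R)$.

Moves with $\Delta_i>w_*$ have expected number at most $Te^{-\ell^2}$. Call a move *steep* if $\Delta_i<-w_*$, and *flat* if $|\Delta_i|\le w_*$.

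*Steep moves.* We adapt the usual entropy balance for Markov chains [21]. Let $W_t$ be the transition matrix, $\mu_t$ the law of $\boldsymbol J(t)$, and $\mathcal S_t$ its entropy. Then $\mathcal S_{t_*}=0$ and $0\le\mathcal S_t\le2R\ell$.

Put $\widetilde W_t(\boldsymbol J',\boldsymbol J)=1/(NT)$ if the move $\boldsymbol J\to\boldsymbol J'$ is steep, and $\widetilde W_t(\boldsymbol J',\boldsymbol J)=W_t(\boldsymbol J',\boldsymbol J)$ otherwise. The rows of $\widetilde W_t$ sum to at most $1+1/T$. For the step $\boldsymbol J\to\boldsymbol J'$ at time $t$, Jensen's inequality gives

$$\mathbb E\ln\frac{\mu_{t+1}(\boldsymbol J')\widetilde W_t(\boldsymbol J',\boldsymbol J)}{\mu_t(\boldsymbol J)W_t(\boldsymbol J,\boldsymbol J')}\le\frac1T.$$

By detailed balance, this says

$$\mathbb E\big[E(\boldsymbol J')-E(\boldsymbol J);\ \text{not steep}\big]\le\frac{\mathcal S_{t+1}-\mathcal S_t+\Pr(\text{steep})\ln T+1/T}{\beta_t}.$$

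The last inequality also holds, trivially, when $\beta_t=\infty$.

Since $1/\beta_t$ is nonincreasing, summation by parts bounds the sum of the entropy terms by $2R\ell/\beta_*$. Let $\Sigma$ be the expected number of steep moves. Summing over $t$ and using property 1,

$$-4\sqrt{PR\ell}\le-w_*\Sigma+\frac{2R\ell+\Sigma\ln T+1}{\beta_*}.$$

Hence $\Sigma=O(\sqrt{NR\ell}/w_*+R/\ell)=o(R)$.

*Flat outward moves from regular configurations.* Lemma 1 and (2) give, uniformly in $G$ and in $n\in[\nu,3\nu]$,

$$\Pr(|X_n-G|\le w_*)\le\delta\Pr(X_n>G+w_*)+O(N^{-3}),\qquad\delta=C\ell^{5/2}N^{-\theta-\epsilon}.$$

Let $\boldsymbol J$ be regular and at distance less than $R$ from $\boldsymbol x$. Let $V$ be its number of steep moves. Take $B=B(\boldsymbol J)$ and $q=\Pr(X_{|B|}>G(\boldsymbol J)+w_*)$.

Outward moves are those with $J_i=x_i$, and fewer than $R$ indices fail this condition. By (1) and property 2, $V\ge Nq/2-2K-R$. Again by property 2, the number of flat outward moves is at most

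$$2\delta Nq+2K+1\le V+O(\delta R+K).$$

A steep move is made from $\boldsymbol J$ with probability exactly $V/N$. The expected number of flat outward moves from regular configurations is therefore at most $\Sigma+O(N^\theta(\delta R+K))=o(R)$.

*Moves from irregular configurations.* An inward move has probability at most $R/N$ at each step. Outward moves outnumber inward ones by at most $R$. The expected total number of moves is thus at most $3N^\theta R$.

Put $\Lambda=\lceil N/\sqrt R\rceil$. Cut the trajectory every $\Lambda$ steps, and also before each flip of a weight that was flipped in the preceding $\Lambda$ steps. Every resulting piece is a geodesic. After any flip, the same weight is proposed again within $\Lambda$ steps with probability at most $\Lambda/N$. The expected number of pieces is therefore at most

$$2+T/\Lambda+3N^\theta R\Lambda/N=O(N^\theta\sqrt R).$$

By property 3, the expected number of moves from irregular configurations is

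$$O(jN^\theta\sqrt R)=R\cdot O\big(\ell^4N^{11\theta/2+6\epsilon-1/4}\big)=o(R).$$

This accounts for all outward moves. ∎

## 5. Discussion and Conclusion

The valley picture of Ref. [5] holds in a much stronger form than the distance landscape suggests. For annealing at bounded temperature, the obstruction is present at every $\alpha>0$, and it appears after $(\kappa+o(1))\ln^2N$ flips.

The trapping valley is not close to a solution. The annealed entropy of solutions at distance $dN$ from a reference configuration is $-\alpha\ln2-d\ln d-(1-d)\ln(1-d)$ [5], which is negative for small $d$. With high probability, the valley in Theorem 1 is therefore at distance of order $N$ from every solution.

By Proposition 1, the mean number of local minima is exactly that of a landscape with independent continuous energies. Random descent in such a landscape takes about $\ln N$ steps [16, 17]. The perceptron has the same mean number of minima but a descent of order $\ln^2N$, because its imbalance grows only as $t^{1/4}$.

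Several questions are not settled here. Our times are at most stretched exponential, whereas Ref. [7] expects exponential ones. For schedules that cross from the hot to the cold phase, we cover only $N^\theta$ sweeps with $\theta<1/22$. We do not claim that the exponents in Section 4 are optimal. The asymptotics of Theorem 1 are sharp, but the proof gives no useful error bound at moderate $N$. Finally, all results concern the error-counting energy. An energy that also measures the size of each violation does not satisfy (1) and needs a different analysis.

## Appendix A. Solution of the recursion for the imbalance

**Lemma 3.** *Let $r\ge1$ and $y_t=2^{-1/2}\sum_{u<t}b_{t-1-u}\psi(g_u)$. Suppose that $|g_t-y_t|\le r$ for $0\le t\le t_1$. For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that*

$$|g_t-\gamma t^{1/4}|\le\epsilon t^{1/4}+C_\epsilon r\qquad(0\le t\le t_1).$$

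*Proof.* We use the standard comparison principle for the discrete half-derivative. We have $\sum_jb_j\zeta^j=(1-\zeta)^{-1/2}$ and $(1-\zeta)^{1/2}=1-\sum_{j\ge1}\pi_j\zeta^j$, where $\pi_j>0$ and $\sum_j\pi_j=1$. Define

$$(\mathcal Dx)_t=\sqrt2\Big(x_{t+1}-\sum_{j=1}^t\pi_jx_{t+1-j}\Big).$$

Then $(\mathcal Dy)_t=\psi(g_t)$. If a sequence $x$ first exceeds a positive level at time $t+1$, then $(\mathcal Dx)_t>0$.

Since $y_t\ge0$, we have $g_t\ge-r$ and $0<\psi(g_t)\le2r$. The $b_j$ decrease from $1$, so $|y_{t+1}-y_t|\le2r$. Consequently $|g_t-y_{t+1}|\le3r$.

We compare $y$ with

$$v_t=\frac1{\sqrt2}\sum_{u<t}\frac{b_{t-1-u}}{\gamma(u+1)^{1/4}},\qquad(\mathcal Dv)_t=\frac1{\gamma(t+1)^{1/4}}.$$

By $b_j\sim(\pi j)^{-1/2}$ and (3), $v_t\sim\gamma t^{1/4}$. Fix $0<\epsilon<1$. Choose $C_0$ so large that $(1+\epsilon)v_t+C_0\ge\gamma t^{1/4}$ for all $t$, and so that $v_t>C_0$ implies

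$$(1-\epsilon)v_t\le\gamma t^{1/4},\qquad\psi(\gamma t^{1/4})\ge\frac{1-\epsilon}{\gamma t^{1/4}}.$$

Suppose that $y-(1+\epsilon)v$ first exceeds $C_0+3r$ at time $t+1\le t_1$. The comparison principle gives $\psi(g_t)>(1+\epsilon)/(\gamma(t+1)^{1/4})$. But $g_t\ge y_{t+1}-3r\ge\gamma(t+1)^{1/4}$, which contradicts $\psi(g)\le1/g$.

Suppose instead that $(1-\epsilon)v-y$ first exceeds $C_0+3r$ at time $t+1\le t_1$. Then $\psi(g_t)<(1-\epsilon)/(\gamma(t+1)^{1/4})$. But $v_{t+1}>C_0$, so $g_t\le(1-\epsilon)v_{t+1}\le\gamma(t+1)^{1/4}$. This contradicts the monotonicity of $\psi$ and the choice of $C_0$.

Hence $|y_t-v_t|\le\epsilon v_t+C_0+3r$ for all $t\le t_1$. The lemma follows after rescaling $\epsilon$. ∎

## References

[1] Krauth W and Mézard M 1989 *J. Phys. France* **50** 3057

[2] Fontanari J F and Köberle R 1990 *J. Phys. France* **51** 1403

[3] Horner H 1992 *Z. Phys. B* **86** 291

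[4] Patel H-K 1993 *Z. Phys. B* **91** 257

[5] Huang H, Wong K Y M and Kabashima Y 2013 *J. Phys. A: Math. Theor.* **46** 375002 (arXiv:1304.2850)

[6] Huang H and Kabashima Y 2014 *Phys. Rev. E* **90** 052813

[7] Baldassi C and Zecchina R 2018 *Proc. Natl Acad. Sci. USA* **115** 1457 (arXiv:1706.08470)

[8] Perkins W and Xu C 2021 Frozen 1-RSB structure of the symmetric Ising perceptron *Proc. STOC 2021*

[9] Abbe E, Li S and Sly A 2021 Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron *Proc. FOCS 2021*

[10] Gong S and Li S 2026 Strong freezing in binary perceptron models, arXiv:2610.06275

[11] Gong S, Huang B, Li S and Sellke M 2026 Stable algorithms cannot reliably find isolated perceptron solutions, arXiv:2604.00328

[12] Li S and Schoenbach G 2026 Online algorithms cannot find isolated perceptron solutions, arXiv:2611.03397

[13] Kim J H and Roche J R 1998 *J. Comput. Syst. Sci.* **56** 223

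[14] Abbe E, Li S and Sly A 2022 Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster *Proc. STOC 2022* (arXiv:2111.03084)

[15] Chen Z, Mikulincer D, Reichman D and Wein A S 2023 Time lower bounds for the Metropolis process and simulated annealing, arXiv:2312.13554

[16] Macken C A and Perelson A S 1989 *Proc. Natl Acad. Sci. USA* **86** 6191

[17] Flyvbjerg H and Lautrup B 1992 *Phys. Rev. A* **46** 6714

[18] Petrov V V 1975 *Sums of Independent Random Variables* (Berlin: Springer) ch VIII

[19] Hoeffding W 1963 *J. Am. Stat. Assoc.* **58** 13

[20] Joag-Dev K and Proschan F 1983 *Ann. Stat.* **11** 286

[21] Schnakenberg J 1976 *Rev. Mod. Phys.* **48** 571
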